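\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{geometry}
\usepackage{xcolor}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue!50!black,urlcolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\cum}{\operatorname{cum}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vp}{\mathbf{p}}

\title{The Cumulant Test of the Exclusion Restriction:\\ A Proof by One Cross Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Delbianco (2026) showed that, under non-Gaussian latent confounding, four cumulants $s_0,\dots,s_3$ of the IV residuals yield a test of the exclusion restriction and determine the instrument's direct effect up to two points. This note proves the whole result by taking the cross product of $(s_0,s_1,s_2)$ and $(s_1,s_2,s_3)$. Its three coordinates are the three determinants in the theorem, and its orthogonality to the two factors is the theorem's recurrence. One calculation replaces four, and no linear system has to be solved.
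\end{abstract}

\section{Introduction}\label{sec:intro}

Let an outcome $Y$, a regressor $X$ and a candidate instrument $Z$ be related by
\begin{equation}\label{eq:model}
X=\pi Z+v,\qquad Y=\beta X+\gamma Z+u,\qquad Z\perp\!\!\!\perp(u,v).
\end{equation}
The instrument is excluded when $\gamma=0$, a hypothesis on which covariances are silent. \citet[Proposition 1]{delbianco2026} proved that fourth-order cumulants do carry information about it when a latent factor links $u$ and $v$. A ratio $\theta$ of two cumulant determinants vanishes under exclusion and at exactly one other value of $\gamma$, and a quadratic equation narrows $\gamma$ down to two candidates. After writing down the cumulants, that proof makes four calculations. It derives a recurrence, expands and factors a first determinant as a polynomial in four parameters, does the same for a second, and solves a two-by-two linear system to bring in a third.

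This note replaces the four calculations by one. The cumulants form two vectors in $\mathbb{R}^3$, each a combination of $(1,m,m^2)$ and $(1,d,d^2)$, where $m$ and $d$ are the slopes of two latent sources. Their cross product is therefore a multiple of $(1,m,m^2)\times(1,d,d^2)$, and every formula in the theorem can be read from it. The only polynomials to be factored are $md^2-m^2d$ and $m^2-d^2$.

Related results come from two directions. In econometrics and statistics, identification by cumulants goes back to \citet{geary1942}; \citet{lewbel2024} apply it to the triangular factor model without instruments, and \citet{pancost2024} to testing the validity of a single instrument. The closest result is Corollary 3.3 of \citet{nath2026}, who use Prony's method: they evaluate a Hankel determinant and then invert the Hankel matrix to recover the same quadratic. In causal discovery, \citet{chen2024} obtain this quadratic from cumulants of order five and above, and \citet[Section 3.2]{schkoda2024} obtain it at order four from a rank bound, for generic parameters. The exchange of sources that rules out point identification is also known from that literature (\citealp{hoyer2008}; \citealp[Example 1]{schkoda2024}). The proof below needs no Hankel inverse, rank bound or genericity argument, and uses none of these results.

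The contribution is the proof, and its algebra is classical. Identity \eqref{eq:key} is a small case of the Cauchy--Binet formula, and invariant theory knows it as the factorisation of the Hessian of a sum of two cubes \citep[see][]{kung1984}. What is shown here is that this one identity contains all the algebra of the theorem. The theorem is proved in full, with four moments in place of the eight assumed in the original.

\section{Model and identification}\label{sec:theory}

The setting and notation are those of \citet{delbianco2026}.

\begin{assumption}\label{a:model}
Equation \eqref{eq:model} holds with a non-constant $Z$, with $\pi\neq0$, and with
\[
v=\lambda_1H+e_X,\qquad u=\lambda_2H+e_Y,\qquad \lambda_1\lambda_2\neq0 .
\]
The sources $H,e_X,e_Y$ are centred and have finite fourth moments, and $Z,H,e_X,e_Y$ are mutually independent.
\end{assumption}

\begin{assumption}\label{a:ng}
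Neither of the fourth cumulants $\kappa_4(H)$ and $\kappa_4(e_X)$ is zero.
\end{assumption}

Put $c=\gamma/\pi$, $\delta=\lambda_2/\lambda_1$ and $\tilde H=\lambda_1H$. Given $Z=z$, the means of $X$ and $Y$ are $\pi z$ and $(\beta+c)\pi z$. The law of $(Z,X,Y)$ thus determines $\pi$, the IV coefficient $\beta_{IV}=\beta+c$, and the joint law of the residuals $v=X-\pi Z$ and $w=Y-\beta_{IV}X=u-cv$. In terms of the sources,
\begin{equation}\label{eq:mix}
v=\tilde H+e_X,\qquad w=m\tilde H+d\,e_X+e_Y,\qquad m=\delta-c,\quad d=-c .
\end{equation}
In particular $m-d=\delta\neq0$ and $\gamma=-\pi d$. Write $A=\kappa_4(\tilde H)=\lambda_1^4\kappa_4(H)$, $B=\kappa_4(e_X)$ and
\[
s_0=\cum(v,v,v,v),\qquad s_1=\cum(v,v,v,w),
\]
\[
s_2=\cum(v,v,w,w),\qquad s_3=\cum(v,w,w,w).
\]

Two standard facts are used. First, a cumulant is linear in each argument, and it vanishes when its arguments are independent sources that are not all the same.\footnote{For centred variables, $\cum(\xi_1,\xi_2,\xi_3,\xi_4)=\E[\xi_1\xi_2\xi_3\xi_4]-\E[\xi_1\xi_2]\E[\xi_3\xi_4]-\E[\xi_1\xi_3]\E[\xi_2\xi_4]-\E[\xi_1\xi_4]\E[\xi_2\xi_3]$, which is multilinear. If some source occurs exactly once among the arguments, all four terms are zero. If two sources occur twice each, the first term cancels one product and the other two products are zero.} Second, the cross product
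\[
\mathbf{x}\times\mathbf{y}=(x_2y_3-x_3y_2,\ x_3y_1-x_1y_3,\ x_1y_2-x_2y_1)
\]
is bilinear, antisymmetric, and orthogonal to $\mathbf{x}$ and $\mathbf{y}$.

\begin{proposition}[\citealp{delbianco2026}]\label{prop:main}
Let $D=s_0s_2-s_1^2$. Assumption \ref{a:model} implies (i) and (ii), and Assumptions \ref{a:model} and \ref{a:ng} together imply (iii) and (iv).
\begin{enumerate}
\item[(i)] For $0\le r\le3$, $s_r=m^rA+d^rB$ (with $0^0=1$). For $r\in\{0,1\}$, $s_{r+2}=(m+d)s_{r+1}-md\,s_r$.
\item[(ii)] $D=AB(m-d)^2=AB(\lambda_2/\lambda_1)^2$, and $s_1s_3-s_2^2=AB\,md\,(m-d)^2$.
\item[(iii)] $D\neq0$, and $\theta=(s_1s_3-s_2^2)/D$ satisfies $\theta=md=c\,(c-\lambda_2/\lambda_1)$. Thus $\theta=0$ if and only if $\gamma\in\{0,\ \pi\lambda_2/\lambda_1\}$.
\item[(iv)] $m+d=(s_0s_3-s_1s_2)/D$, so the law of the data determines the polynomial $x^2-(m+d)x+md$ and its set of roots $\{m,d\}$. The identified set for $\gamma$ consists of the two distinct points $-\pi m$ and $-\pi d$.
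\end{enumerate}
\end{proposition}

\begin{proof}
Expand $s_r$ using \eqref{eq:mix}. Its first argument $v$ does not contain $e_Y$, so only the terms with four copies of $\tilde H$ or four copies of $e_X$ survive, and $s_r=m^rA+d^rB$. With $\va=(1,m,m^2)$ and $\vb=(1,d,d^2)$, this says
\begin{equation}\label{eq:triples}
(s_0,s_1,s_2)=A\va+B\vb,\qquad (s_1,s_2,s_3)=mA\va+dB\vb .
\end{equation}
Now $\va\times\vb=(md^2-m^2d,\ m^2-d^2,\ d-m)=(d-m)\,\vp$, where $\vp=(md,\,-(m+d),\,1)$. The cross product of the two vectors in \eqref{eq:triples} is $AB(d-m)\,\va\times\vb$, that is,
\begin{equation}\label{eq:key}
\boxed{\ \bigl(s_1s_3-s_2^2,\ \ s_1s_2-s_0s_3,\ \ s_0s_2-s_1^2\bigr)=AB(m-d)^2\,\bigl(md,\ -(m+d),\ 1\bigr).\ }
\end{equation}

(i) The vector $\vp=(\va\times\vb)/(d-m)$ is orthogonal to $\va$ and $\vb$, hence to both vectors in \eqref{eq:triples}. This is the recurrence.

(ii) These are the third and first coordinates of \eqref{eq:key}.

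(iii) Since $AB\delta^2\neq0$, we can divide \eqref{eq:key} by $D$, which leaves $\vp$ on the right. The first coordinate gives $\theta=md=c(c-\delta)$, and $\gamma=\pi c$.

(iv) The second coordinate gives $m+d$. So $\{m,d\}$ is identified, and $\gamma=-\pi d$ lies in $\{-\pi m,-\pi d\}$, whose elements differ by $\pi\delta\neq0$. Neither can be discarded, because substituting $\tilde H=X-\pi Z-e_X$ into $Y=\beta X+\gamma Z+\delta\tilde H+e_Y$ gives
\begin{equation}\label{eq:swap}
Y=(\beta+\delta)X-\pi m\,Z+(-\delta e_X+e_Y).
\end{equation}
The same data thus satisfy both assumptions with direct effect $-\pi m$, confounder $e_X$, loadings $(1,-\delta)$ and idiosyncratic first-stage error $\tilde H$.
\end{proof}

\begin{remark}[Why a cross product]
In homogeneous coordinates, the cross product of two points is the line through them. The vectors $\va$ and $\vb$ represent the points of the parabola $y=x^2$ at $x=m$ and $x=d$, and $\vp$ represents the chord $y=(m+d)x-md$ joining them. When $AB\neq0$, the vectors \eqref{eq:triples} are two distinct observable points of that line, possibly at infinity, so they determine it. The line meets the parabola at the two slopes, and $\theta=0$ says that it passes through the vertex.
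\end{remark}

\begin{remark}[The masking point]
At $\gamma=\pi\delta$ we have $m=0$, and \eqref{eq:swap} is a model with a valid instrument. The lack of power at this point is therefore not special to $\theta$: no test of $\gamma=0$ within the model can have power above its size there.
\end{remark}

\begin{remark}[Third-order cumulants]
The vector $(t_0,t_1,t_2)$ with entries $\cum(v,v,v)$, $\cum(v,v,w)$ and $\cum(v,w,w)$ equals $A_3\va+B_3\vb$, where $A_3=\E\tilde H^3$ and $B_3=\E e_X^3$. The same step gives
\[
(t_0,t_1,t_2)\times(s_0,s_1,s_2)=(A_3B-AB_3)(d-m)\,\vp .
\]
Under exclusion the first coordinate is zero, which is the additional restriction $t_1s_2=t_2s_1$ noted by \citet[Remark 3]{delbianco2026}. The formula also shows that this restriction holds for every $\gamma$ when $A_3B=AB_3$, as happens if $\tilde H$ and $e_X$ have the same distribution.
\end{remark}

\section{Test statistic}\label{sec:test}

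The sample version of the left side of \eqref{eq:key} supplies both statistics of \citet{delbianco2026}. Its third coordinate is the strength diagnostic $\hat D$, and the ratio of its first coordinate to its third is $\hat\theta$. Inference is unchanged, and we refer to that paper for it. Standardising $v$ and $w$ multiplies $\theta$ and $D$ by positive constants, so it preserves the null hypothesis, but the identified set in (iv) must be computed from unscaled residuals.

Table~\ref{tab:check} evaluates the identity exactly in that paper's Laplace design, at the null, at the masking point and halfway between them.

\begin{table}[htbp]
\centering\small\setlength{\tabcolsep}{5pt}
\caption{Population values for $\pi=0.7$, $\lambda_1=\lambda_2=1$, $A=B=3$}
\label{tab:check}
\begin{tabular}{cccccc}
\toprule
$\gamma$ & $(m,d)$ & $(s_0,s_1,s_2,s_3)$ & Cross product & $\theta$ & Identified set\\
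\midrule
$0$ & $(1,0)$ & $(6,3,3,3)$ & $(0,-9,9)$ & $0$ & $\{-0.7,\ 0\}$\\
$0.35$ & $(1/2,-1/2)$ & $(6,0,3/2,0)$ & $(-9/4,0,9)$ & $-1/4$ & $\{-0.35,\ 0.35\}$\\
$0.7$ & $(0,-1)$ & $(6,-3,3,-3)$ & $(0,9,9)$ & $0$ & $\{0,\ 0.7\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding remarks}

The recurrence, the two determinant formulas and the formula for the sum of the roots all express one fact: the observable cumulant vectors lie in the plane spanned by $(1,m,m^2)$ and $(1,d,d^2)$. Their cross product is normal to that plane. Its scale $D$ measures identification strength, and when $D\neq0$ its direction gives $\theta$ and the two candidates for the direct effect.

\end{document}
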